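# A concavity proof of global observability for an insect farming growth model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the farming of *Hermetia illucens* larvae, temperatures are recorded continuously but the dry biomass is not. For a three dimensional model with positive parameters, Tafat, Moreno and Streif proved that one inequality on the parameters guarantees global differential observability, meaning that an injective function of the biomass can be computed from the measured signals and their derivatives. This note gives a simpler proof. Two biomass values that produce the same data must have growth rates adding up to zero, while under the inequality concavity makes this sum negative. The argument covers the whole real line and solves no equation. We also show that a third output derivative gives injectivity for all positive parameters. If full rank is required in addition to injectivity, the original theorem holds when its inequality is strict and fails at equality.

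## I. Introduction

Larvae of the black soldier fly, *Hermetia illucens*, convert organic waste into protein for animal feed. Their growth has been modelled in detail [6], and their production has been optimized by model based control [1]. Such controllers need the current biomass, which cannot be weighed frequently without disturbing the batch. It is therefore useful to know whether the available measurements determine it.

The rank condition of Hermann and Krener [3] answers this kind of question locally. A global answer must also exclude distant states that generate the same measurements. Analyses of this type exist for induction motors [4] and for reaction systems [5].

For a temperature model of the larvae, the global analysis is due to Tafat, Moreno and Streif [7, Theorem 1]. From two output derivatives they extract a quadratic and a cubic function of the biomass. After restricting the biomass to an interval, they solve the quadratic at an arbitrary level and insert both roots into the cubic. They then eliminate the radicals, solve for the level, and compare it with the bound imposed by the discriminant. The same authors later designed super-twisting observers for the biomass [8], [9]. We know of no other proof of their theorem.

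This note keeps the observability map of [7] and its starting point, a pair of states on the same level of the quadratic. The computation that follows is replaced by the midpoint inequality for a strictly concave function, the simplest case of Jensen's inequality. This also explains the parameter condition: it says that the growth rate is nonpositive at the weight where heat production is largest.

Section II recalls the model. Section III proves the theorem and then discusses the rank of the observability map and the effect of a third derivative. Section IV concludes.

## II. *Hermetia illucens* temperature model

The states are the dry biomass per larva $x_1$, the medium temperature $x_2$ and the air temperature $x_3$. The ventilation input $u_1$, the heating input $u_2$ and the outside temperature $d$ are known. The model [7, (12)–(13)] reads

$$
\begin{aligned}
\dot x_1&=r_T(x_2)\,f(x_1),\\
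\dot x_2&=-k_4x_2+k_5x_3+r_T(x_2)\,g(x_1)-k_8d,\\
\dot x_3&=k_9x_2-k_{10}x_3+k_{11}u_2-k_{12}x_3u_1+k_{13}d+k_{12}du_1,\\
y_1&=x_2,\qquad y_2=x_3,
\end{aligned}
\tag{1}
$$

where we have given names to the growth law and the heat production,

$$
f(s)=(k_1-k_3)s-\frac{k_1}{k_2}s^2,\qquad
g(s)=(k_6+k_7)s-\frac{k_6}{k_2}s^2 .
$$

The temperature rate $r_T$ is a known modified Logan function. We use only that it is smooth and strictly positive.

For positive parameters, $f$ is strictly concave, and the graph of $g$ is a parabola with its vertex at

$$
x^*=\frac{k_2(k_6+k_7)}{2k_6}>0 .
$$

## III. Observability analysis

Both temperatures are outputs, so only $x_1$ has to be recovered. The first definition below is the property that [7] formulates for this model and establishes in its proof. We take the domain to be all of $\mathbb R$. See [2] for background on both notions.

**Definition 1 (Differential observability).** System (1) is *globally differentially observable* if there is an injective map $\Omega:\mathbb R\to\mathbb R^m$ such that, along every solution, $\Omega(x_1)$ is a known function of $(y,u,d)$ and finitely many of their time derivatives.

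**Definition 2 (Instantaneous observability).** System (1) is *instantaneously observable* if, for every $t_d>0$, two solutions with the same $(u,d)$ whose outputs agree on $[0,t_d)$ coincide.

As is implicit in Definition 1, the signals $u$ and $d$ are taken to be differentiable as often as needed.

**Theorem 1** (Tafat, Moreno and Streif [7]). *Let the parameters of (1) be positive and satisfy*

$$
k_7\ge\Bigl(1-2\frac{k_3}{k_1}\Bigr)k_6. \tag{2}
$$

*Then (1) is globally differentially observable in the sense of Definition 1, for all $x_1\in\mathbb R$, and two output derivatives suffice.*

*Proof.* Put $\Omega=(\Omega_1,\Omega_2)=(g,\;g'f)$. By (1) and the chain rule,

$$
\Omega_1(x_1)=\frac{\dot y_1+k_4y_1-k_5y_2+k_8d}{r_T(y_1)},\qquad
\Omega_2(x_1)=\frac{1}{r_T(y_1)}\,\frac{\mathrm d}{\mathrm dt}\,\Omega_1(x_1). \tag{3}
$$

Thus $\Omega(x_1)$ is a known function of $y,\dot y,\ddot y,d,\dot d$. Condition (2) says that $f(x^*)\le0$, because

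$$
f(x^*)=x^*\Bigl(k_1-k_3-\frac{k_1(k_6+k_7)}{2k_6}\Bigr)
=\frac{k_1x^*}{2k_6}\Bigl[\Bigl(1-2\frac{k_3}{k_1}\Bigr)k_6-k_7\Bigr]. \tag{4}
$$

Suppose that $\Omega(a)=\Omega(b)$ with $a\ne b$. Two points of a parabola at the same height are mirror images in its axis, so $a+b=2x^*$ and $g'(b)=-g'(a)\ne0$. Cancelling this slope in $g'(a)f(a)=g'(b)f(b)$ gives $f(a)+f(b)=0$. But $f$ is strictly concave, so

$$
f(a)+f(b)<2f\Bigl(\frac{a+b}{2}\Bigr)=2f(x^*)\le0 .
$$

This contradiction shows that $\Omega$ is injective on $\mathbb R$. ∎

Instantaneous observability follows under the same hypotheses. If two solutions have the same inputs and their outputs agree on $[0,t_d)$, then by (3) they have the same $\Omega(x_1)$ there. Hence they have the same state on that interval, and they coincide by uniqueness of solutions of (1).

**Remark 1.** The proof has a physical reading. Two different weights that release the same heat lie symmetrically about $x^*$. They can keep releasing the same heat only if their mean stays at $x^*$. When $f(x^*)\le 0$, concavity forces the mean to decrease. The argument applies unchanged to any smooth strictly concave growth law with $f(x^*)\le0$.

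The rest of this section is not needed for Theorem 1. We first address a point of terminology. For fixed values of the inputs and their derivatives, let

$$
H_n(x)=(y,\dot y,\dots,y^{(n)}).
$$

Under (2), Theorem 1 shows that $H_2$ is injective on $\mathbb R^3$. The general definition recalled in [7, Definition 3] also asks for full rank, which the proof in [7] does not examine. The next statement settles when this holds.

**Proposition 1.** *Let the parameters of (1) be positive. If $k_7\ne(1-2k_3/k_1)k_6$, then the Jacobian of $H_n$ has rank three on all of $\mathbb R^3$ for every $n\ge2$. If $k_7=(1-2k_3/k_1)k_6$, then for every $n$ its rank is less than three on the plane $x_1=x^*$.*

*Proof.* By (4), the two cases are $f(x^*)\ne0$ and $f(x^*)=0$.

In the first case, $\Omega_1'=g'$ vanishes only at $x^*$, where $\Omega_2'(x^*)=g''(x^*)f(x^*)\ne0$. So the map $x\mapsto(\Omega(x_1),x_2,x_3)$ has rank three everywhere. By (3) it is a smooth function of $H_n(x)$ for $n\ge 2$, and therefore $H_n$ has rank three.

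In the second case, write $F$ for the vector field in (1), $\partial_i$ for $\partial/\partial x_i$, and $D$ for the total time derivative along (1). Let $\varphi$ be a smooth function of the state, the inputs and finitely many input derivatives, with $\partial_1\varphi=0$ whenever $x_1=x^*$. Then

$$
\partial_1(D\varphi)=D(\partial_1\varphi)+\sum_{i=1}^3(\partial_1F_i)\,\partial_i\varphi .
$$

On the plane $x_1=x^*$ we have $F_1=0$, so $D$ differentiates along the plane and the first term vanishes. The sum vanishes there too, since $\partial_1\varphi=0$, $\partial_1F_2=r_T(x_2)g'(x^*)=0$ and $\partial_1F_3=0$. Hence $D\varphi$ has the same property as $\varphi$. Induction from $\varphi=x_2$ and $\varphi=x_3$ gives $\partial_1H_n=0$ on the plane for all $n$. ∎

Consequently, if full rank is made part of the definition, Theorem 1 remains true when (2) is strict and is false at equality. Equality does occur for positive parameters, for instance when $(k_1,k_3,k_6,k_7)=(4,1,2,1)$. Injectivity and instantaneous observability hold in both cases.

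It was observed in [7] that $\Omega$ is not injective when (2) fails. The mirror argument shows that one more derivative removes the ambiguity.

**Proposition 2.** *For all positive parameters, whether or not (2) holds, system (1) is globally differentially observable in the sense of Definition 1, and three output derivatives suffice.*

*Proof.* Put $\Omega_3=\Omega_2'f=g''f^2+\Omega_2f'$. As in (3), $\Omega_3(x_1)=r_T(y_1)^{-1}\frac{\mathrm d}{\mathrm dt}\Omega_2(x_1)$ is known from the measured signals and their derivatives up to order three.

Suppose that $(\Omega_1,\Omega_2,\Omega_3)$ takes the same value at $a\ne b$. In the proof of Theorem 1 we obtained $a+b=2x^*$, $g'(a)\ne0$ and $f(b)=-f(a)$ without using (2). Since $g''$ is constant,

$$
0=\Omega_3(a)-\Omega_3(b)=g'(a)f(a)\bigl(f'(a)-f'(b)\bigr).
$$

The function $f'$ is strictly decreasing, so $f(a)=0$, and then $f(b)=0$. Thus $a$ and $b$ are the two roots of $f$, which gives

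$$
a+b=k_2\Bigl(1-\frac{k_3}{k_1}\Bigr)<k_2\Bigl(1+\frac{k_7}{k_6}\Bigr)=2x^*,
$$

a contradiction. ∎

## IV. Conclusion

The observability theorem of [7] follows from two features of the model: heat production is symmetric about its peak, and growth is strictly concave. The parameter condition is the sign condition $f(x^*)\le0$ at that peak. For positive parameters, two output derivatives determine the biomass when this condition holds, and three determine it in every case. The corresponding observability maps have full rank everywhere exactly when $f(x^*)\neq0$.
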